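# The Round Complexity of Low-Rank Optimization over Trace-Norm Balls

Claude

*Autonomous unpublished manuscript*

**Abstract**

Frank-Wolfe type methods for trace-norm constrained problems access the gradient through matrix-vector products, many of which can run in parallel. We determine, up to poly-logarithmic factors, how many sequential rounds of products are needed in high dimension to minimize an $\alpha$-strongly convex function of condition number $\kappa$ to high accuracy. Suppose the minimizer has rank at most $k$, its non-zero singular values are at least $\sigma$, and the gradient there has spectral norm at most $G$. Then the answer is
$$\sqrt\kappa+\min\{\kappa^{1/4},(k\kappa)^{1/6}\}\sqrt{G/(\alpha\sigma)} .$$
Our algorithm uses $\tilde O((k\kappa)^{4/3})$ products per round and needs neither a warm start nor strict complementarity. The matching lower bound holds for all randomized algorithms.

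## 1 Introduction

Many low-rank learning tasks are solved through the convex program
$$\min_{X\in\mathbb R^{m\times n}}\{f(X):\|X\|_*\le 1\}. \tag{1.1}$$
Let $f$ be $\beta$-smooth and $\alpha$-strongly convex, and put $\kappa=\beta/\alpha$. Accelerated projected gradient descent (PGD) needs only $O(\sqrt\kappa\log(1/\varepsilon))$ iterations, but each one reads the whole gradient and computes a full SVD. The Frank-Wolfe method (FW) needs one singular pair per iteration, but converges sublinearly.

Allen-Zhu, Hazan, Hu and Li [1] showed that a $k$-SVD per iteration gives linear convergence when the minimizer $X^*$ has rank at most $k$. They asked whether a low-rank method can match the rate of PGD, and they pointed out that the products inside a $k$-SVD can be spread over many machines. In that setting the natural measure of time is the following.

A *round of width $p$* consists of at most $p$ products $\nabla f(X)v$ or $\nabla f(X)^\top u$. The matrices and vectors are arbitrary, but may depend only on earlier rounds. When $f$ is an empirical loss, a round is one pass over the data.

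> **Our Question.** How many rounds does Problem (1.1) need when $p\ll\min\{m,n\}$? In particular, must the number of iterations be multiplied by the depth of an SVD?

Later work improved the number of iterations or the rank of each SVD. There are linearly convergent and accelerated methods under complementarity conditions [6, 9], a linearly convergent method with updates of rank at most two [10], and a study of general weak proximal oracles [11]. A parallel accelerated FW method for smooth convex objectives appears in [8]. These results count calls to a spectral oracle, and each call is itself a long Krylov iteration. Factorized gradient methods [3, 22] avoid the inner iteration, but their linear rates need a good initial point.

On the other side, $\sqrt\kappa$ is the classical lower bound for gradient methods [19], and computing an eigenvector costs the inverse square root of its relative gap [21]. To our knowledge, it was not known how these two costs combine.

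### 1.1 Our Results

Let $\mathcal F$ be the class of functions that are $\beta$-smooth and $\alpha$-strongly convex on all of $\mathbb R^{m\times n}$, and whose minimizer in (1.1) satisfies
$$\operatorname{rank}(X^*)\le k,\qquad \sigma_{\min}(X^*)\ge\sigma,\qquad \|\nabla f(X^*)\|_2\le G .$$
Here $\sigma_{\min}$ is the smallest non-zero singular value, and we may assume $\sigma\le1/k$. The algorithm knows these parameters. Define
$$\Gamma=\sqrt{\frac{G}{\alpha\sigma}},\qquad T^*=\sqrt\kappa+\min\{\kappa^{1/4},(k\kappa)^{1/6}\}\cdot\Gamma .$$
The notation $\tilde O$ hides factors poly-logarithmic in $m,n,\kappa,G/\alpha,1/\sigma$ and $\alpha/\varepsilon$.

**Theorem 1.1.** *For every $f\in\mathcal F$, with probability at least $0.9$, the algorithm* `roundFW` *finds a feasible $X$ of rank at most $k$ with $f(X)-f(X^*)\le\varepsilon$. It uses $\tilde O(T^*)$ rounds of width $\tilde O((k\kappa)^{4/3})$.*

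**Theorem 1.2.** *There is an absolute constant $c_0>0$ with the following property. Let $k\ge2$, $\kappa\ge10^5$, $\varepsilon\le\alpha\sigma^2/100$ and $p\ge1$. For some $m=n\le\mathrm{poly}(p,\kappa,1+G/\alpha,1/\sigma)$, every randomized algorithm with at most $c_0T^*$ rounds of width $p$ fails, on some $f\in\mathcal F$ and with probability at least $0.9$, to find a feasible $\varepsilon$-approximate minimizer.*

| algorithm | width | # rounds |
|---|---|---|
| accelerated PGD | $\min\{m,n\}$ | $\sqrt\kappa$ |
| FW with Lanczos | $1$ | $\frac\beta\varepsilon\sqrt{(G+\beta)/\varepsilon}$ |
| `blockFW` [1] with block Krylov | $k$ | $\kappa^2\sqrt{1+G/\alpha}\,/\,\sigma$ |
| `roundFW` | $(k\kappa)^{4/3}$ | $T^*$ |
| lower bound | any $p$, in dimension polynomial in $p$ | $T^*$ |

Table 1: Rounds for Problem (1.1), without poly-logarithmic factors. For [1] we quote the bound that is poly-logarithmic in $1/\varepsilon$, with $\|\nabla f(X_t)\|_2$ replaced by $G$.

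**Neither a Product nor a Sum.** The quantity $\Gamma$ is the Krylov depth needed to resolve a gap $\alpha\sigma$ in a spectrum of width $G$. Nesting such an SVD inside an accelerated method would suggest $\sqrt\kappa\,\Gamma$ rounds, while the known lower bounds suggest $\sqrt\kappa+\Gamma$. For constant rank, the truth is $\sqrt\kappa+\kappa^{1/6}\Gamma$. The dependence on the rank stops at $k=\sqrt\kappa$.

**When the SVD Is Free.** Up to logarithms, a method of small width can match accelerated PGD round for round exactly when $\Gamma\lesssim\max\{\kappa^{1/4},\kappa^{1/3}k^{-1/6}\}$.

**Total Work.** Since $k\le1/\sigma$, our total number of products is at most $\tilde O(k\kappa^2\sqrt{1+G/\alpha}/\sigma)$, which is the total for `blockFW` in Table 1. We assume exact arithmetic and do not count computation between rounds.

**Techniques.** Our outer loop is the accelerated scheme of Auslender and Teboulle [2], and its implicit version follows the ideas of [7, 16]. The mirror map is related to hypentropy [13]. Low-rank entropic steps were studied near the optimum in [12]. The inner solver uses the Burer-Monteiro factorization [4], adds columns as in [15], and measures steps in a metric similar to that of [22].

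There are two new ingredients in the algorithm. One is a globally valid low-rank mirror step whose Krylov depth decreases with the step size. The other is an amortized bound on the cost of implicit steps. The lower bound is a new chain construction. It draws on random hiding [18], Moreau smoothing [14], and the reduction of adaptive queries to Krylov spaces [5].

## 2 Preliminaries and Notation

We rescale $f$ so that $\alpha=1$ and $\beta=\kappa$. Write $f^*=f(X^*)$, $\nabla^*=\nabla f(X^*)$, $\mu^*=\|\nabla^*\|_2$ and $d=m+n$.

For a symmetric $d\times d$ matrix $Z$, let $\mathcal XZ$ be twice its upper-right $m\times n$ block. The adjoint map is $\mathcal D(A)=\begin{pmatrix}0&A\\A^\top&0\end{pmatrix}$. We have $\|\mathcal XZ\|_F^2\le2\|Z\|_F^2$ and $\|\mathcal XZ\|_*\le\|Z\|_*$.

Let $Z^*$ be the positive part of $\mathcal D(X^*)$. Then $\mathcal XZ^*=X^*$, and the non-zero eigenvalues of $Z^*$ are the non-zero singular values of $X^*$. Define
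$$\mathcal L(Z)=f(\mathcal XZ)-f^*+\mu^*(\operatorname{Tr}Z-1).$$

**Fact 2.1.** *We have $\mathcal L(Z^*)=0$ and $\mathcal L(0)\le\kappa/2$. For $Z\succeq0$,*
$$\|\mathcal XZ-X^*\|_F^2\le2\mathcal L(Z),\qquad\|\nabla f(\mathcal XZ)-\nabla^*\|_F^2\le2\kappa\mathcal L(Z).$$

*Proof.* Optimality gives $\langle\nabla^*,X^*\rangle=-\mu^*$, and so $\|X^*\|_*=1$ if $\mu^*>0$. Hence $\mathcal L(Z)$ is the Bregman divergence of $f$ from $X^*$ to $\mathcal XZ$, plus the non-negative term $\langle\nabla^*,\mathcal XZ\rangle+\mu^*\operatorname{Tr}Z$. The standard bounds on this divergence give the claims. □

We use four standard tools.

**Theorem 2.2** ([17]). *Let $A\in\mathbb R^{m\times n}$, $R<\min\{m,n\}$ and $\gamma\in(0,1)$. In $\tilde O(\gamma^{-1/2})$ rounds of width $R$, block Krylov returns orthonormal $z_1,\dots,z_R$. With probability $0.99$, the projector $\Pi$ onto their span satisfies $\|(I-\Pi)A\|_2\le(1+\gamma)\sigma_{R+1}(A)$, and the numbers $\hat\sigma_i=\|A^\top z_i\|$ satisfy $|\hat\sigma_i^2-\sigma_i(A)^2|\le\gamma\sigma_{R+1}(A)^2$.*

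In particular $|\hat\sigma_i-\sigma_i(A)|\le\gamma\sigma_{R+1}(A)$. We run $\tilde O(1)$ copies, add their subspaces, and take medians of their estimates. Then all calls in the algorithm succeed together with probability $0.9$, and we assume that they do.

**Fact 2.3** (Chebyshev). *Suppose $C+\vartheta I$ has spectrum in $[\vartheta',\vartheta'+G']$ with $\vartheta'\ge\delta>0$. If $(C+\vartheta I)x=y$, then $x$ is within $\zeta\|x\|$ of $\operatorname{span}\{C^iy:0\le i\le q\}$ for $q=O(\sqrt{1+G'/\delta}\,\log(2/\zeta))$.*

**Fact 2.4** (Nyström). *Let $C\succeq0$, and let $B$ be a basis of a subspace $\mathcal K$. The matrix $C_{\mathcal K}=CB(B^\top CB)^+B^\top C$ satisfies $0\preceq C_{\mathcal K}\preceq C$ and $C_{\mathcal K}y=Cy$ for $y\in\mathcal K$. Moreover, $x^\top(C-C_{\mathcal K})x=\min_{y\in\mathcal K}(x-y)^\top C(x-y)$.*

**Theorem 2.5** ([20]). *In a Euclidean norm, let $q_1$ be convex and $L_1$-smooth, and let $q_2$ be known and $a$-strongly convex. Then $O((1+\sqrt{L_1/a})\log(2/\zeta))$ gradients of $q_1$ suffice to minimize $q_1+q_2$ to error $\zeta L_1\|x_0-x^*\|^2$.*

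## 3 An Accelerated Low-Rank Variant of Frank-Wolfe

The algorithm runs in stages, each of which halves an error bound $H$. A stage makes $\tilde O(N)$ updates $Z_{t+1}=Z_t+\eta(V_t-Z_t)$ with $\eta=1/N$. We will see that each update needs Krylov depth about $\Gamma/\sqrt N$. The total is $\sqrt N\,\Gamma$, so we want $N$ small. There are two modes:

- *explicit*, if $\kappa\le k^2$, with $N=\lceil\sqrt\kappa\rceil$;
- *implicit*, if $\kappa>k^2$, with $N=\lceil30(k\kappa)^{1/3}\rceil\ge k$.

In both modes $N=O(\sqrt\kappa)$.

### 3.1 Setting Up a Stage

Let $c>0$ be a sufficiently small absolute constant. Constants in $O(\cdot)$ never depend on $c$, while those in $\tilde O(\cdot)$ may. Put
$$s=\max\{\sigma,\sqrt{H/k}\},\quad \lambda=\min\Big\{\frac12,\frac{cH}{d(G+Ns)}\Big\},\quad \ell=\log\Big(1+\frac1\lambda\Big),\quad R=\Big\lceil\frac{k\kappa\ell}{c^3}\Big\rceil .$$
Note that $H\le ks^2$. We assume $R<\min\{m,n\}$ in every stage. Otherwise one round reveals the whole gradient, and accelerated PGD followed by Line 10 of Algorithm 1 proves Theorem 1.1.

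Let $\rho=\infty$ in explicit mode and $\rho=k\kappa s^2/(cH)\ge\kappa$ in implicit mode. Call $Z$ *admissible* if $Z\succeq0$ and, in explicit mode, also $\operatorname{Tr}Z\le1$. We maintain a number $b\in[0,\mu^*]$, and measure progress by
$$\operatorname{err}(Z)=\mathcal L(Z)+e_\rho(\operatorname{Tr}Z),\qquad e_\rho(x)=\max_{b\le\mu\le G}\Big\{(\mu-\mu^*)(x-1)-\frac{(\mu-\mu^*)^2}{2\rho}\Big\}.$$
The function $e_\rho$ is non-negative, and increasing $b$ can only decrease it. Replacing $\mu$ by $(\mu+\mu^*)/2$ shows that $e_{2\rho}\le2e_\rho$.

**The Objective.** A stage starts from an admissible $Z_0$ with $\operatorname{err}(Z_0)\le H$. Let $\xi=cs/8$. Apply Theorem 2.2 to $A_0=\nabla f(\mathcal XZ_0)$ with $\gamma=\xi/(2G+2\xi)$, and call the projector $\Pi_0$. Set $b\leftarrow\max\{b,\hat\sigma_R-2\xi\}$ and $\mu_0=\hat\sigma_1$. The objective of the stage is $F(Z)=f(\mathcal XZ)+\psi(\operatorname{Tr}Z)$, where
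$$\psi(x)=\begin{cases}b(x-1)&\text{in explicit mode,}\\ \max_{b\le\mu\le G}\{\mu(x-1)-(\mu-\mu_0)^2/(2\rho)\}&\text{in implicit mode.}\end{cases}$$
In both modes $\psi$ is convex and $\psi'\in[b,G]$.

**Lemma 3.1.** *After this update, $b\le\mu^*$, $\|(I-\Pi_0)A_0\|_2\le b+cs/2$ and $\operatorname{err}(Z^*)=0$. Every admissible $Z$ satisfies*
$$\tfrac12\operatorname{err}(Z)-O(cH)\le F(Z)-f^*\le2\operatorname{err}(Z)+O(cH).$$

**The Mirror Map.** Let
$$\omega(x)=s\big((x+\lambda)\log(1+x/\lambda)-x\big)+x^2/2 .$$
This is entropic below the scale $s$ and Euclidean above it, and $\omega'(0)=0$. Let $D(Q',Q)$ be the Bregman divergence of $\operatorname{Tr}\omega(\cdot)$. Suppose $Q,Q'\succeq0$ have eigenpairs $(x_i,v_i)$ and $(x'_j,v'_j)$. Then
$$D(Q',Q)=\sum_{i,j}\langle v_i,v'_j\rangle^2\Big(s\,\mathrm{kl}(x_j'+\lambda,x_i+\lambda)+\tfrac12(x'_j-x_i)^2\Big). \tag{3.1}$$
Here $\mathrm{kl}(y,x)=y\log(y/x)-y+x$ lies between $(\sqrt y-\sqrt x)^2$ and $(y-x)^2/x$. In particular $D(Q',Q)\ge\frac12\|Q'-Q\|_F^2$.

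The stage keeps mirror iterates $Q_t$, and we write $\Phi_t=D(Z^*,Q_t)$. To obtain $Q_0$, keep the eigenvalues of $\mathcal D(\mathcal XZ_0)$ that exceed $s/2$ and set the others to zero. Let $P$ project onto $\ker Q_0$.

**Lemma 3.2.** *We have $\operatorname{rank}(Q_0)\le9k$, $\Phi_0=O(\ell H)$ and $s\langle P,Z^*\rangle=O(H)$.*

Lemmas 3.1 to 3.4 are proved in Appendix A.

### 3.2 Solving the Mirror Step

Iteration $t$ works with the convex function
$$g_t(V)=N\,F\big(Z_t+\eta(V-Z_t)\big)+cs\langle P,V\rangle .$$
Its gradient is $\mathcal D(A)+\psi'I+csP$, where $A=\nabla f(\mathcal X(Z_t+\eta(V-Z_t)))$. For $u\ge1$, call $V$ *$u$-good* if $\|A-\nabla^*\|_F\le u\xi\sqrt R$. Since $c$ is small,
$$\|A-\nabla^*\|_F=O\big(us\sqrt{k\kappa\ell}\big)\quad\text{implies that $V$ is $u$-good.} \tag{3.2}$$

**Lemma 3.3.** *Let $M=\nabla g_t(V)$ at a $u$-good $V$. In $\tilde O(1)$ rounds of width $\tilde O(R)$ we can find a subspace $\mathcal Y$ of dimension $\tilde O(R)$ with the following property. If $\Pi_\perp$ projects onto $\mathcal Y^\perp$, then $C=\Pi_\perp M\Pi_\perp$ has spectrum in $[-(u-1)cs,\ 2G+2ucs]$. The matrix $E=M-C$, of rank at most $2\dim\mathcal Y$, is obtained explicitly.*

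An exact mirror step would have to resolve arbitrarily small eigenvalues. We instead take an exact step with a low-rank matrix $\hat M\preceq M$. This substitution is valid against every positive semidefinite comparator. The entropy gives negligible mass to the directions in which $\hat M$ and $M$ differ.

**Lemma 3.4.** *Let $M=\nabla g_t(V)$ at a $1$-good $V$. There is a procedure* `Mirror`$(Q_t,M)$ *that returns $Q_{t+1}\succeq0$ with $\operatorname{Tr}Q_{t+1}\le1$ and $\operatorname{rank}Q_{t+1}\le\operatorname{rank}Q_t+\tilde O(R)$, such that*
$$\langle M,Q_{t+1}-Z^*\rangle\le4N\big(\Phi_t-\Phi_{t+1}-D(Q_{t+1},Q_t)\big)+O(cH).$$
*It uses $\tilde O(1+\sqrt{G/(Ns)})$ rounds of width $\tilde O(\operatorname{rank}Q_t+R)$.*

### 3.3 Our Algorithm and Its Convergence

---
**Algorithm 1** `roundFW`

1. $Z\leftarrow0$, $b\leftarrow0$, $H\leftarrow\kappa+G$
2. **while** $4G\sqrt{kH}+4\kappa H>\varepsilon$ **do**
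3. $\quad$ $Z_0\leftarrow Z$; compute $b,\mu_0,Q_0$ as in Section 3.1
4. $\quad$ **for** $t=0,\dots,K-1$, where $K=\lceil N\ell/c\rceil$, **do**
5. $\qquad$ explicit mode: $M_t\leftarrow\nabla g_t(Q_t)$; implicit mode: $(V_t,M_t)\leftarrow$ `Implicit`$(g_t,Q_t)$
6. $\qquad$ $Q_{t+1}\leftarrow$ `Mirror`$(Q_t,M_t)$
7. $\qquad$ explicit mode: $V_t\leftarrow Q_{t+1}$
8. $\qquad$ $Z_{t+1}\leftarrow Z_t+\eta(V_t-Z_t)$
9. $\quad$ $Z\leftarrow\frac1K\sum_{t<K}Z_t$, $H\leftarrow H/2$
10. **return** a feasible matrix of rank at most $k$ nearest to $\mathcal XZ$ in Frobenius norm

---

Write $h_t=F(Z_t)-f^*$. Section 4 proves the following guarantee.

**Lemma 3.5.** *In implicit mode, suppose $h_t,\Phi_t\le O(\ell H)$. Then* `Implicit` *returns $V_t\succeq0$ and the gradient $M_t$ of $g_t$ at a $1$-good point. For some $\pi_t\ge0$ and all $Q\succeq0$,*
$$g_t(V_t)-g_t(Q)\le\langle M_t,V_t-Q\rangle+cH, \tag{3.3}$$
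$$\langle M_t,V_t-Q\rangle\le4N D(Q,Q_t)-N\pi_t/5+O(cH). \tag{3.4}$$
*The constant in (3.4) does not depend on the constant in the hypothesis. The width is $\tilde O(\operatorname{rank}Q_t+R)$, and the number of rounds is*
$$\tilde O\Big(\big(1+N\pi_t/H\big)\big(1+\sqrt\kappa/N+\sqrt{G/(Ns)}\big)\Big).$$

*Proof of Theorem 1.1.* Fix a stage, and put $\pi_t=0$ in explicit mode. We prove by induction that
$$h_{t+1}+4\Phi_{t+1}+\pi_t/5\le(1-\eta)h_t+4\Phi_t+O(\eta cH). \tag{3.5}$$
All $Z_t$ are admissible, so $h_t\ge-O(cH)$ by Lemma 3.1. Lemmas 3.1 and 3.2 give $h_0+4\Phi_0\le O(\ell H)$. Hence (3.5) for the earlier iterations implies $h_t,\Phi_t\le O(\ell H)$.

We claim that
$$g_t(V_t)-g_t(Z^*)\le\langle M_t,Q_{t+1}-Z^*\rangle+4ND(Q_{t+1},Q_t)-N\pi_t/5+O(cH). \tag{3.6}$$
In implicit mode, use (3.3) with $Q=Z^*$ and (3.4) with $Q=Q_{t+1}$.

In explicit mode, convexity and smoothness bound the left side by $\langle M_t,Q_{t+1}-Z^*\rangle+\eta\kappa\|Q_{t+1}-Q_t\|_F^2$. This gives (3.6) because $\eta\kappa\le N$. We must also check that $Q_t$ is $1$-good. Both $\mathcal XZ_t$ and $\mathcal XQ_t$ are within $O(\sqrt{\ell H})$ of $X^*$. By Fact 2.1, the gradient of $f$ in question is within $O((\sqrt\kappa+\eta\kappa)\sqrt{\ell H})=O(s\sqrt{k\kappa\ell})$ of $\nabla^*$, so (3.2) applies.

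Now combine (3.6) with Lemma 3.4 and multiply by $\eta$. We have $\eta g_t(V_t)\ge F(Z_{t+1})$. Convexity and Lemmas 3.1 and 3.2 give
$$\eta g_t(Z^*)\le(1-\eta)F(Z_t)+\eta f^*+O(\eta cH).$$
This proves (3.5).

Summing (3.5) yields
$$\frac1K\sum_{t<K}h_t\le O(cH),\qquad\sum_{t<K}\pi_t=O(\ell H).$$
By convexity and Lemma 3.1, the new $Z$ has $\operatorname{err}(Z)=O(cH)$. In the next stage $\rho$ at most doubles, so $\operatorname{err}(Z)\le H/2$ there. The first stage is valid because $\operatorname{err}(0)\le\kappa/2+G$.

At termination, the output is within $2\sqrt{2H}$ of $X^*$, and their difference has rank at most $2k$. Its error is therefore at most $4G\sqrt{kH}+4\kappa H\le\varepsilon$.

Finally, $\sum_t(1+N\pi_t/H)=\tilde O(N)$. So each of the $\tilde O(1)$ stages, including its setup, uses
$$\tilde O\big(N+\sqrt\kappa+\sqrt{NG/s}\big)\le\tilde O(T^*)$$
rounds. The width is $\tilde O(KR)\le\tilde O((k\kappa)^{4/3})$. □

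## 4 Round Complexity of the Implicit Step

When $N\ll\sqrt\kappa$, the function $g=g_t$ is too curved to be replaced by its linearization. We minimize it together with a proximal term, in factored form. This lets the gradient steps and the Krylov steps share their rounds.

Write $Q_t=WW^\top$ with orthogonal columns $w_i$, and define
$$\Lambda=\operatorname{diag}\big(\sqrt{s+\|w_i\|^2}\big),\qquad\pi(U)=\|(U-W)\Lambda\|_F^2 .$$
Factors are padded with zero columns when needed. A zero column of $W$ has weight $\sqrt s$.

**Fact 4.1.** *Every $Q\succeq0$ can be written as $U'U'^\top$ with $\pi(U')\le2D(Q,Q_t)+2cH/N$.*

*Proof.* Let $(x_i,v_i)$ and $(x'_j,v'_j)$ be the eigenpairs of $Q_t$ and $Q$. Match the column $\sqrt{x_i}v_i$ with $Q^{1/2}v_i$. Then
$$\pi(U')=\sum_{i,j}\langle v_i,v'_j\rangle^2(s+x_i)\big(\sqrt{x'_j}-\sqrt{x_i}\big)^2 .$$
We have $x(\sqrt{x'}-\sqrt x)^2\le(x'-x)^2$ and $(\sqrt{x'}-\sqrt x)^2\le2\,\mathrm{kl}(x'+\lambda,x+\lambda)+2\lambda$. Now use (3.1) and $s\lambda d\le cH/N$. □

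The procedure `Implicit` starts at $U=W$ and runs through levels $j=J,J-1,\dots,0$. Each level starts from the output of the previous one. Level $j$ uses
$$a=32^jN,\qquad\delta=as,\qquad\tau=32^jcH,\qquad\Psi(U)=g(UU^\top)+a\pi(U).$$
Since $\psi$ is $\rho$-smooth and $\rho\ge\kappa$, the function $g$ is $L$-smooth in trace norm with $L=2\rho/N$. From $N^3\ge27000k\kappa$, $N\ge k$ and $H\le ks^2$ we get
$$L\tau\le10^{-4}\delta^2,\qquad\tau\le cas^2 . \tag{4.1}$$
The first inequality is the source of the exponent $1/3$ in $N$.

### 4.1 Step 1: Progress Within One Level

Suppose $UU^\top$ is $32^j$-good. Split $M_0=\nabla g(UU^\top)=C+E$ by Lemma 3.3, so that $C$ has spectrum in $[-\delta/2,2G+\delta]$. A level repeats the following step until it stops.

**The Frank-Wolfe Case.** Minimize $v^\top M_0v$ over unit vectors in the Krylov space of $C$ started from $\operatorname{range}(E)$, of depth $\tilde O(\sqrt{1+G/\delta})$. If the value is at most $-9\delta/8$, append the column $\sqrt{\delta/(8L)}\,v$ to $U$.

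**The Gauss-Newton Case.** Otherwise, put $|\Delta|^2=s\|\Delta\|_F^2+\|U\Delta^\top\|_F^2$ and $V_\Delta=UU^\top+U\Delta^\top+\Delta U^\top$. Consider the model
$$q(\Delta)=g(V_\Delta)+\langle M_0,\Delta\Delta^\top\rangle+a\pi(U+\Delta)+a|\Delta|^2 .$$

1. Find $\hat\Delta$ with $\|\nabla q(\hat\Delta)\|_F\le\sqrt{\delta\tau}$.
2. If $a|\hat\Delta|^2\le4\tau$, let $\Delta=\hat\Delta$. Otherwise scale $\hat\Delta$ down to a $\Delta$ with $a|\Delta|^2=4\tau$.
3. Set $M=\nabla g(V_\Delta)$, and estimate $\|M-M_0\|_2$ within a factor $1\pm\frac14$ by Theorem 2.2.
4. Replace $U$ by $U+\Delta$. Stop if no scaling was needed and the estimate is at most $3\sqrt{L\tau}$.

**Lemma 4.2.** *Suppose $UU^\top$ is $32^j$-good and $\pi(U)=O(\ell H)$. A step takes $\tilde O(1+\sqrt\kappa/N+\sqrt{G/(Ns)})$ rounds, of width $\tilde O(R+\#\text{columns of }U)$. If it does not stop, $\Psi$ decreases by at least $\tau/2$. If it stops, $\Psi$ increases by at most $2\tau$, and the new $U$ satisfies, for all $U'$,*
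$$g(UU^\top)-g(U'U'^\top)-\tau\ \le\ \langle M,UU^\top-U'U'^\top\rangle\ \le\ a\big(2\pi(U')-\pi(U)/5\big)+O(\tau). \tag{4.2}$$
*The constant in (4.2) is absolute.*

The proof is in Appendix B.

### 4.2 Step 2: Counting the Steps

*Proof of Lemma 3.5.* Let $U_j$ be the output of level $j$, and write $a_j,\tau_j,\Psi_j$ for the quantities of that level. We return $V_t=U_0U_0^\top$ and the last $M$, and set $\pi_t=\pi(U_0)$. Then (3.3) and (3.4) follow from (4.2) and Fact 4.1.

**The hypotheses of Lemma 4.2 hold.** By Lemma 3.1, $g\ge g_{\min}:=N(f^*-H)$ on positive semidefinite matrices. By convexity, $g(Z^*)\le g_{\min}+O(N\ell H)$. Convexity and $\|Q_t-Z^*\|_F^2\le2\Phi_t$ also bound $g(Q_t)-g_{\min}$ by a polynomial in the parameters. So we can choose $J=\tilde O(1)$ with $g(Q_t)-g_{\min}\le\tau_J$.

We claim that every step of level $j$ starts with
$$\Psi_j(U)-g_{\min}\le O(a_j\ell H). \tag{4.3}$$
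Assume (4.3) for the current step. Then $\pi(U)=O(\ell H)$, and Lemma 3.1 gives $\mathcal L(Z_t+\eta(UU^\top-Z_t))=O(32^j\ell H)$. By Fact 2.1 and (3.2), $UU^\top$ is $32^j$-good. So Lemma 4.2 applies, (4.3) persists during the level, and the level stops.

When it stops, apply (4.2) to the factor of $Z^*$ from Fact 4.1. This gives
$$g(U_jU_j^\top)-g_{\min}+a_j\pi(U_j)/5\le O(a_j\ell H), \tag{4.4}$$
with a constant independent of $j$. Hence (4.3) holds at the start of level $j-1$. It holds at level $J$ by the choice of $J$.

By (4.4), the gradient of $f$ associated with $V_t$ is within $O(s\sqrt{k\kappa\ell})$ of $\nabla^*$. The last $M$ is evaluated at $V_t-\Delta\Delta^\top$. This changes that gradient by at most $\eta\kappa\|\Delta\|_F^2\le4L\tau_0/(Ns)\le Ns=O(s\sqrt{k\kappa})$. So this point is $1$-good.

**The number of steps.** For $j\ge1$, add (4.2) at level $j$ with $U'=U_0$ to (4.2) at level $0$ with $U'=U_j$:
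$$0\le a_j\big(2\pi_t-\pi(U_j)/5\big)+2a_0\pi(U_j)+O(\tau_j).$$
Since $a_0\le a_j/32$, we get $\pi(U_j)=O(\pi_t+cH/N)$. For $j<J$, (4.2) at level $j+1$ with $U'=U_j$ now gives
$$\Psi_j(U_{j+1})-\Psi_j(U_j)\le O(a_j\pi_t+\tau_j).$$
At level $J$, the total decrease is at most $\tau_J$. By Lemma 4.2, each level has $O(1+N\pi_t/(cH))$ steps, which proves the round bound. Since $\pi_t=O(\ell H)$ by (4.4), only $\tilde O(N)\le\tilde O(R)$ columns are appended. □

## 5 A Matching Lower Bound

The hard instance has $N$ links. Each link reveals one end of a hidden path. The next link stays inactive until the algorithm reaches the other end, which takes about $\Gamma/\sqrt N$ rounds. We keep $\alpha=1$, and reuse letters from Sections 3 and 4 with new meanings.

### 5.1 Hidden Paths

Fix integers $N,D\ge1$ and $P\ge N$. Let $L_0$ be the Laplacian of $P$ disjoint paths with $3D$ nodes each. Its spectrum lies in $\{0\}\cup[D^{-2},4]$. Let $\Omega$ be a uniformly random orthogonal matrix, and put $L=\Omega L_0\Omega^\top$. We add one coordinate $e_0$ on which $L$ vanishes, so $m=n=3DP+1$.

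For $t\in[N]$, let $u_t,w_t,z_t$ be the images under $\Omega$ of the normalized indicators of, respectively, path $t$, its first $D$ nodes, and its last $D$ nodes.

Round $i=(t-1)D+i'$, with $0\le i'<D$, belongs to *phase* $t$. Let $J_i$ be spanned by the nodes of paths $1,\dots,t-1$ and the first $D+i'$ nodes of path $t$. Call $\Omega y$ *hidden in round $i$* if $y$ is a fixed unit vector supported on the first $N$ paths and orthogonal to $J_i$. In phase $t$, the vectors $z_{t'}$ for $t'\ge t$ and $w_{t'}$ for $t'>t$ are hidden.

**Lemma 5.1.** *Consider a randomized procedure that in each round $i<ND$ multiplies $L$ by $p$ vectors and is told $\Omega$ on $J_i$. Suppose it computes $Y$ after round $i$, with $\|Y\|_F\le3$. If $z$ is hidden in round $i$, then*
$$\mathbb E\big[\|Yz\|^2+\|Y^\top z\|^2\big]=O(pN^2D^2/P).$$

The proof is in Appendix C.

### 5.2 The Hard Function

Set
$$\kappa'=\frac{\kappa-1}{12000},\qquad k'=\min\{k-1,\lfloor\sqrt{\kappa'}\rfloor\},\qquad j=\big\lfloor(\kappa'/k'^2)^{1/3}\big\rfloor,\qquad N=jk' .$$
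Then $N=\Theta(\min\{\sqrt\kappa,(k\kappa)^{1/3}\})$ and $N^3\le k'\kappa'$. Put $\delta=54N\sigma$ and $D=\lfloor\sqrt{G/(4\delta)}\rfloor$, and assume for now that $D\ge2$.

Divide $[N]$ into $k'$ groups of $j$ consecutive indices. Let $v_i$ be the normalized sum of the $u_t$ in group $i$. Define
$$S=\sigma\sum_{i\le k'}v_iv_i^\top,\qquad B=\delta\sum_{t\le N}(w_t-z_t)(w_t-z_t)^\top,\qquad r=\|S\|_F=\sigma\sqrt{k'},\qquad\theta=\frac{\sigma}{3j}.$$
Each $w_t-z_t$ has squared norm $2$ and is orthogonal to $\ker L$. Our choices therefore give
$$0\preceq B\preceq\tfrac G2L,\qquad LS=BS=0,\qquad\|B\|_F^2=4\delta^2N\le(\kappa-1)r^2,\qquad\delta\theta=18r^2. \tag{5.1}$$

Let $a_t(Y)=w_t^\top Yw_t$ and $b_t(Y)=w_t^\top Yz_t+z_t^\top Yw_t-z_t^\top Yz_t$. Then $\langle B,Y\rangle=\delta\sum_t(a_t(Y)-b_t(Y))$. Let $\mathcal C_t$ be the set of $Y$ with
$$\|Y\|_F\le3r,\qquad a_1(Y)\ge\theta,\qquad a_{i+1}(Y)\ge b_i(Y)-\frac{\theta}{2N}\quad\text{for all }i<t .$$
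Put $l(Y)=3r^2-\langle S+B,Y\rangle$ and $X'=X-(1-k'\sigma)e_0e_0^\top$. Our function is
$$f(X)=\tfrac12\|X'\|_F^2+\big\langle\tfrac G2L-GI,X'\big\rangle+\min_{Y\in\mathcal C_N}\Big\{\frac{\kappa-1}2\|X'-Y\|_F^2+\max\{0,l(Y)\}\Big\}.$$
The last term is a Moreau envelope. It is convex and $(\kappa-1)$-smooth, with gradient $(\kappa-1)(X'-Y)$ at the minimizing $Y$.

**Lemma 5.2.** *We have $f\in\mathcal F$, with $X^*=(1-k'\sigma)e_0e_0^\top+S$.*

*Proof.* Let $Y^\circ=S+(S+B)/(\kappa-1)$. By (5.1), $\|Y^\circ\|_F\le3r$ and $l(Y^\circ)>0$. The numbers $a_t(Y^\circ)$ are all equal, and are at least $a_t(S)=\theta$. Also $b_t(Y^\circ)\le a_t(Y^\circ)$ because $Y^\circ\succeq0$. So $Y^\circ\in\mathcal C_N$.

Since $Y^\circ$ minimizes $\frac{\kappa-1}2\|S-Y\|_F^2+l(Y)$ over all $Y$, it is the minimizing $Y$ at $X'=S$. Hence $\nabla f(X^*)=\frac G2L-B-GI$. This matrix has spectral norm at most $G$ and inner product $-G$ with $X^*$, which proves optimality. Finally, $X^*$ has rank $k'+1\le k$, and $1-k'\sigma\ge\sigma$. □

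**Lemma 5.3.** *Let $Y$ be the projection of $X'$ onto $\mathcal C_t$, and let $\zeta=\theta/(20N)$. Suppose $\|Yz\|,\|Y^\top z\|\le\zeta$ for every $z$ among $z_t,\dots,z_N,w_{t+1},\dots,w_N$. Then $Y$ attains the minimum in the definition of $f(X)$.*

*Proof.* For $i\ge t$ we have $|b_i(Y)|\le3\zeta$, and for $i>t$ we have $|a_i(Y)|\le\zeta$. So $Y\in\mathcal C_N$. Summing the constraints gives
$$\sum_{i\le N}\big(a_i(Y)-b_i(Y)\big)\ge\theta-\theta/2-3\zeta\ge\theta/3 .$$
Thus $l(Y)\le3r^2+3r^2-\delta\theta/3=0$. As $\mathcal C_N\subseteq\mathcal C_t$, the matrix $Y$ minimizes both terms. □

*Proof of Theorem 1.2.* We treat the two terms of $T^*$ separately.

**The term $\sqrt N\,\Gamma$, when $D\ge2$.** Consider an algorithm with $T=\lceil N/2\rceil D-1$ rounds. Simulate it by answering each query in phase $t$ with the projection onto $\mathcal C_t$ in place of the minimizing $Y$. The set $\mathcal C_t$ is determined by $\Omega$ on $J_i$, and each answer needs one product with $L$. So Lemma 5.1 applies to the simulation.

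Take $P$ to be a large enough polynomial in $p,N,D,1/\sigma$. By Markov's inequality and a union bound, with probability at least $0.95$ every projection satisfies the hypothesis of Lemma 5.3. In that case the simulation equals the true run on $f$.

Let $z$ be the normalized sum of the $z_t$ with $t\ge\lceil N/2\rceil$ in the last group. There are at least $j/2$ of them, so $z^\top X^*z\ge\sigma/6$. The vector $z$ is hidden in round $T$. We may assume that the output $\hat X$ is always feasible. Lemma 5.1 then gives $|z^\top\hat Xz|\le\sigma/60$ in the simulation with probability at least $0.95$.

On both events, strong convexity gives
$$f(\hat X)-f^*\ge\tfrac12\|\hat X-X^*\|_F^2>\sigma^2/100 .$$
By averaging, some fixed $\Omega$ causes failure with probability at least $0.9$. Finally, $T\ge ND/4$, which is at least a constant times $\sqrt N\,\Gamma$.

**The term $\sqrt\kappa$.** Use Section 5.1 with one link and path parameter $D'=\lfloor\sqrt{\kappa-1}/8\rfloor$. Put $A=\frac{\kappa-1}4L$, $y=(I+A)^{-1}w_1$, and
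$$f(X)=\tfrac12\|X\|_F^2+\tfrac12(Xe_0)^\top A(Xe_0)-\langle w_1,Xe_0\rangle/\|y\| .$$
The norm $\|y\|\le1$ does not depend on $\Omega$. The minimizer is $X^*=ye_0^\top/\|y\|$, and the gradient vanishes there, so $f\in\mathcal F$.

The non-zero eigenvalues of $A$ are at least $16$. Hence $\|y-u_1/\sqrt3\|\le1/17$ and $z_1^\top X^*e_0\ge1/4$. Each query needs one product with $L$, and $z_1$ is hidden for $D'-1$ rounds. By Lemma 5.1, for polynomially large $P$, the output has $|z_1^\top\hat Xe_0|\le1/20$ with probability at least $0.9$. Its error is then at least $1/50$.

If $D<2$ in the first construction, then $\sqrt N\,\Gamma=O(N)=O(\sqrt\kappa)$, and the second construction suffices. Otherwise we take the harder of the two. □

## 6 Conclusion

Up to poly-logarithmic factors, Problem (1.1) has round complexity $\sqrt\kappa+\min\{\kappa^{1/4},(k\kappa)^{1/6}\}\Gamma$ in high dimension. Most of the cost of the singular-vector computations can be shared between iterations, but a polynomial overhead remains for every algorithm. We leave open the exact logarithmic factors and the smallest width at which this number of rounds can be attained.

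# Appendix

## A Missing Proofs for Section 3

*Proof of Lemma 3.1.* Fact 2.1 gives $\|A_0-\nabla^*\|_F\le s\sqrt{2k\kappa}\le\xi\sqrt R$. So $\sigma_R(A_0)\le\mu^*+\xi$ and $\gamma\sigma_{R+1}(A_0)\le\xi$. By Theorem 2.2, $\hat\sigma_R\le\mu^*+2\xi$, so $b\le\mu^*$. The same theorem gives
$$\|(I-\Pi_0)A_0\|_2\le\hat\sigma_R+2\xi\le b+4\xi,\qquad|\mu_0-\mu^*|=O(s\sqrt{k\kappa}).$$

Either $\operatorname{Tr}Z^*=1$, or $\operatorname{Tr}Z^*<1$ and $b=\mu^*=0$. In both cases $\operatorname{err}(Z^*)=0$.

In explicit mode, $F-f^*=\operatorname{err}$ on admissible matrices. In implicit mode, put $\nu=\mu_0-\mu^*$. Then
$$\tfrac12(\mu-\mu^*)^2-\nu^2\le(\mu-\mu_0)^2\le2(\mu-\mu^*)^2+2\nu^2 .$$
Consequently,
$$e_{\rho/2}(x)-\nu^2/\rho\le\psi(x)-\mu^*(x-1)\le e_{2\rho}(x)+\nu^2/\rho .$$
The claim follows from $e_{\rho/2}\ge e_\rho/2$, $e_{2\rho}\le2e_\rho$ and $\nu^2/\rho=O(cH)$. □

*Proof of Lemma 3.2.* Since $\|\mathcal XZ_0-X^*\|_F^2\le2H$, at most $k+8H/s^2\le9k$ singular values of $\mathcal XZ_0$ exceed $s/2$.

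Let $y_i$ and $z_j$ be the eigenvalues of $\mathcal D(\mathcal XZ_0)$ and $\mathcal D(X^*)$. Let $p_{ij}$ be the squared inner products of the corresponding eigenvectors. Then $\sum p_{ij}(y_i-z_j)^2\le4H$.

In the expansion (3.1) of $\Phi_0$, a pair with $y_i>s/2$ contributes at most $3p_{ij}(y_i-z_j)^2$. A pair with $y_i\le s/2$ contributes only if $z_j>0$, and then at most $\ell p_{ij}(sz_j+z_j^2)$. These latter pairs are also the only contributors to $s\langle P,Z^*\rangle$, each with $p_{ij}sz_j$. It remains to show
$$\sum_{y_i\le s/2,\ z_j>0}p_{ij}(sz_j+z_j^2)=O(H).$$
If $z_j\ge s$, then $sz_j+z_j^2\le8(z_j-y_i)^2$. Values $z_j\in(0,s)$ occur only when $s>\sigma$, and then they contribute at most $2ks^2=2H$ in total. □

*Proof of Lemma 3.3.* We have $\|A-A_0\|_F\le2u\xi\sqrt R$. Theorem 2.2, applied to $A-A_0$ with $\gamma=1/2$, gives a projector $\Pi_1$ with $\|(I-\Pi_1)(A-A_0)\|_2\le ucs/2$. Let $\Pi$ project onto the sum of the ranges of $\Pi_0$ and $\Pi_1$. By Lemma 3.1, $\|(I-\Pi)A\|_2\le b+ucs$.

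Take $\mathcal Y=(\operatorname{range}\Pi\times\{0\})+\operatorname{range}Q_0$. A unit vector $x\perp\mathcal Y$ has $|x^\top\mathcal D(A)x|\le b+ucs$ and $Px=x$. Since $b\le\psi'\le G$, the bounds on $C$ follow. The matrix $E$ is determined by the products of $M$ with a basis of $\mathcal Y$. □

*Proof of Lemma 3.4.* Split $M=C+E$ by Lemma 3.3, so $0\preceq C\preceq(2G+2cs)I$. Let
$$\mathcal Y'=\operatorname{range}Q_t+\operatorname{range}E,\qquad\mathcal K=\sum_{i\le q}C^i\mathcal Y',$$
with $q=\tilde O(1+\sqrt{G/(Ns)})$. Compute $\hat M=C_{\mathcal K}+E\preceq M$ and return
$$Q_{t+1}=\operatorname*{argmin}_{Q\succeq0,\ \operatorname{Tr}Q\le1}\ \langle\hat M,Q\rangle+4ND(Q,Q_t).$$
Put $B=4N\omega'(Q_t)-\hat M$, an explicit low-rank matrix. The minimizer is given by $4N\omega'(Q_{t+1})=(B-\mu I)_+$ for some $\mu\ge0$. The quadratic form of $B$ is non-positive on $\mathcal Y^\perp\cap\ker Q_t$. This proves the rank bound.

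The three-point inequality for Bregman divergences gives the claim with $\hat M$ in place of $M$ and no error term. Since $\langle M-\hat M,Z^*\rangle\ge0$, it remains to show that $\langle C-C_{\mathcal K},Q_{t+1}\rangle=O(cH)$.

Let $x$ be a unit eigenvector of $B$ with eigenvalue $\vartheta$. It is also an eigenvector of $Q_{t+1}$.

- If $\vartheta\le Ns$, its eigenvalue in $Q_{t+1}$ is at most $\lambda(e^{1/4}-1)\le\lambda$.
- If $\vartheta>Ns$, we use $(C_{\mathcal K}+\vartheta I)x\in\mathcal Y'$. The first $q$ powers of $C_{\mathcal K}$ and $C$ agree on $\mathcal Y'$. By Fact 2.3, $x$ is within $\sqrt\lambda$ of $\mathcal K$. By Fact 2.4, $x^\top(C-C_{\mathcal K})x\le\lambda\|C\|_2$.

Summing over an eigenbasis bounds the error by $(d+1)\lambda\|C\|_2=O(cH)$. □

## B Missing Proof for Section 4

*Proof of Lemma 4.2.* In the Frank-Wolfe case, put $x=\delta/(8L)$. Then $\Psi$ changes by at most
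$$x(v^\top M_0v+\delta)+Lx^2/2\le-\delta^2/(128L)\le-\tau .$$

Suppose $M_0y=-\vartheta y$ for a unit vector $y$ and $\vartheta>5\delta/4$. Then $(C+\vartheta I)y\in\operatorname{range}E$. By Fact 2.3, the Krylov space approximates $y$ to any inverse-polynomial accuracy. As $\|M_0\|_2$ is polynomially bounded, the Frank-Wolfe case applies. So in the Gauss-Newton case,
$$M':=M_0+\tfrac54\delta I\succeq0 .$$

**Cost of the model.** Let $M'_{\mathcal Y}$ be the Nyström matrix of $M'$ on $\mathcal Y$. By Fact 2.4 and Lemma 3.3, $0\preceq M'-M'_{\mathcal Y}\preceq O(G+\delta)I$.

Let $q_1$ consist of the term of $q$ that contains $f$, together with $\langle M'-M'_{\mathcal Y},\Delta\Delta^\top\rangle$. It is convex and $O(\kappa/N+(G+\delta)/s)$-smooth in the norm $|\cdot|$. One gradient of $q_1$ costs one round. The remainder $q-q_1$ is known explicitly. It is $a$-strongly convex because
$$-\tfrac54\delta\|\Delta\|_F^2+a\|\Delta\Lambda\|_F^2+a|\Delta|^2\ge\tfrac34a|\Delta|^2 . \tag{B.1}$$
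The initial gradient and the smoothness constant of $q$ are polynomially bounded. Theorem 2.5 therefore finds $\hat\Delta$ in the stated number of rounds.

**Descent.** Put $y=q(0)-q(\Delta)+\tau$. By convexity along the ray through $\hat\Delta$,
$$\langle\nabla q(\Delta),\Delta\rangle\le\langle\nabla q(\hat\Delta),\Delta\rangle\le\tau+\tfrac a4|\Delta|^2 .$$
By the smoothness of $g$ in trace norm and (B.1), the Bregman divergence $q(0)-q(\Delta)+\langle\nabla q(\Delta),\Delta\rangle$ is at least $\|M-M_0\|_2^2/(2L)+\frac34a|\Delta|^2$. Hence
$$\frac{\|M-M_0\|_2^2}{2L}+\frac a2|\Delta|^2\le y . \tag{B.2}$$
We have $q(0)=\Psi(U)$ and $\|\Delta\|_F^2\le4\tau/\delta$. Smoothness, (B.2) and (4.1) give
$$\Psi(U+\Delta)-\Psi(U)\le\tau-y+\|M-M_0\|_2\|\Delta\|_F^2+\tfrac L2\|\Delta\|_F^4\le1.001\tau-y+0.04\sqrt{2\tau y}.$$
This is always at most $2\tau$. If the step does not stop, then (B.2) gives $y\ge2\tau$, and the bound is at most $-\tau/2$.

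**Stopping.** Suppose the step stops, and write $U^+=U+\Delta$. Since $U^+U^{+\top}=V_\Delta+\Delta\Delta^\top$ and $\frac L2\|\Delta\|_F^4\le\tau$, convexity and smoothness at $V_\Delta$ give the first inequality in (4.2).

For the second, note that $\|M-M_0\|_2\le4\sqrt{L\tau}\le\delta/25$, so $M\succeq-\frac43\delta I$. Computing $\nabla q$ gives
$$\Xi:=MU^++a(U^+-W)\Lambda^2=\tfrac12\nabla q(\Delta)+(M-M_0)\Delta-\delta\Delta-a\Delta U^\top U .$$
The first three terms have total Frobenius norm at most $3\sqrt{\delta\tau}$.

Put $B=U'-U^+$, $\pi^+=\pi(U^+)$ and $\pi'=\pi(U')$. The columns of $W$ are orthogonal, so $\|W\Lambda^{-1}\|_2\le1$. Together with (4.1), this gives $\|U\Lambda^{-1}\|_2\le2+\sqrt{\pi^+}/s$. Also $a\|\Delta U^\top\|_F\le2\sqrt{a\tau}$. Therefore
$$|\langle\Xi,B\rangle|\le\sqrt{a\tau}\,\big(7+2\sqrt{\pi^+}/s\big)\|B\Lambda\|_F .$$
Now $\|B\Lambda\|_F\le\sqrt{\pi^+}+\sqrt{\pi'}$, and $\sqrt{a\tau}/s\le a\sqrt c$ by (4.1). For small $c$ we obtain
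$$2|\langle\Xi,B\rangle|\le\tfrac a8(\pi^++\pi')+O(\tau).$$

Finally, let $Y^+=(U^+-W)\Lambda$ and $Y'=(U'-W)\Lambda$. Then
$$\begin{aligned}\langle M,U'U'^\top-U^+U^{+\top}\rangle&=2\langle MU^+,B\rangle+\langle M,BB^\top\rangle\\&\ge-2a\langle Y^+,Y'-Y^+\rangle-\tfrac43a\|Y'-Y^+\|_F^2-2|\langle\Xi,B\rangle|\\&\ge a\big(\tfrac13\pi^+-\tfrac53\pi'\big)-\tfrac a8(\pi^++\pi')-O(\tau).\end{aligned}$$
This implies the second inequality in (4.2). □

## C Missing Proof for Section 5

*Proof of Lemma 5.1.* Fix the random seed of the procedure. We give it more information by revealing $\Omega$ on a growing subspace $\mathcal K$, initially $J_0$. In round $i$ we first add $\Omega^\top v$ to $\mathcal K$ for each query $v$, ignoring its $e_0$-component. We then replace $\mathcal K$ by $\mathcal K+L_0\mathcal K+J_i$. This determines every answer $Lv$.

By invariance of the Haar measure, given what has been revealed, $\Omega$ is a uniformly random isometry from $\mathcal K^\perp$ to $(\Omega\mathcal K)^\perp$. So each query either adds nothing or adds a uniformly random direction of $\mathcal K^\perp$. We may generate that direction by projecting a fresh standard Gaussian vector onto $\mathcal K^\perp$. The query then adds exactly this Gaussian vector to the span.

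Identify the space with $\mathbb R^P\otimes\mathbb R^{3D}$, and view each of the at most $pND$ Gaussian vectors as a $P\times3D$ matrix. Let $\mathcal G\subseteq\mathbb R^P$ be the span of all their columns, including those of unused vectors. It is a uniformly random subspace of dimension at most $3pND^2$. The space $\mathcal G'=\mathcal G\otimes\mathbb R^{3D}$ is invariant under $L_0$, and $L_0J_{i-1}\subseteq J_i$. Hence, after round $i$,
$$\mathcal K\subseteq J_i+\mathcal G' .$$

Let $\mathcal H$ be the span of the nodes of the first $N$ paths, and let $\chi=\|\Pi_{\mathcal G'}\Pi_{\mathcal H}\|_2$. Then $\chi^2$ is at most the sum of the squared projections of the first $N$ coordinate vectors of $\mathbb R^P$ onto $\mathcal G$. So $\mathbb E\chi^2\le3pN^2D^2/P$.

Write $z=\Omega y$. For $x=x_1+x_2$ with $x_1\in J_i$ and $x_2\in\mathcal G'$, we have
$$|\langle y,x\rangle|\le\chi\|x_2\|,\qquad\|x\|\ge\|\Pi_{\mathcal H^\perp}x_2\|\ge\sqrt{1-\chi^2}\,\|x_2\| .$$
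Thus $\|\Pi_{\mathcal K}y\|\le2\chi$, a bound that is trivial when $\chi>1/2$.

Given the revealed information, $Y$ is fixed and $\Omega\Pi_{\mathcal K^\perp}y$ has a uniform direction in $(\Omega\mathcal K)^\perp$. We may assume $\dim\mathcal K^\perp\ge P$, since otherwise $P=O(pND^2)$ and the lemma is trivial. Therefore
$$\mathbb E\|Yz\|^2\le18\big(4\,\mathbb E\chi^2+1/P\big)=O(pN^2D^2/P).$$
The same argument applies to $Y^\top$. □
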